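# The Cost of Prediction in Conceptual Clustering with Separated Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitt and Reinke showed that agglomerative merging optimizes every conceptual clustering criterion with certain monotonicity and language properties. They asked about *predictive* clustering, in which descriptions found from a sample must also cover future observations. We study this problem when the distribution is entirely covered by an unknown reference clustering of $k$ clusters, none holding almost all the probability, and any two conflicting on a fixed fraction $\gamma$ of the attributes.

For every such criterion over a language with short descriptions, we give a polynomial time algorithm that covers most of the distribution and loses nothing in goodness. It uses $k^{\lfloor 1/(2\gamma)\rfloor}$ clusters, up to logarithmic factors, in any dimension.

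The exponent is nearly optimal. Unless $NP=RP$, for each $\gamma<1/6$ some criterion forces every polynomial time algorithm to have exponent at least $\lceil 1/(2\gamma)\rceil-2$. For Pitt and Reinke's own monomial criterion, matching the reference exactly requires exponent $\gamma^{-\Omega(1)}$ under the same assumption. It requires exponent $\Omega(1/\gamma)$ if Khot's $d$-to-1 conjecture also holds for some $d$.

**Keywords:** Conceptual Clustering, PAC Learning, Analysis of Algorithms.

## 1 Introduction

A conceptual clustering method groups observations and describes each group in some language (Michalski & Stepp, 1983). One reason to want descriptions is that they apply to observations not yet seen. A clustering that is optimal for a sample, however, may describe nothing except that sample.

Pitt and Reinke (1988) gave general conditions under which the agglomerative algorithm finds an optimal clustering of a finite set. They also showed that the problem can become NP-hard when the number of clusters is limited. They closed by proposing a predictive version in the spirit of Valiant (1984), which they expected to be considerably harder. Their paper does not define that version, so the formalization used here is ours.

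Later work on clustering from samples has treated particular objectives. Mishra, Oblinger, and Pitt (2001) introduced a PAC model for clustering by disjoint conjunctions, with algorithms that are polynomial when the number of clusters is fixed. Mishra, Ron, and Swaminathan (2004) find large conjunctive clusters that may overlap, and allow approximate membership. In supervised learning, it is known that a small consistent description can be hard to find, even approximately (Pitt & Valiant, 1988; Pitt & Warmuth, 1993).

We treat the whole class of Pitt–Reinke criteria, and allow both the number $n$ of attributes and the number $k$ of clusters to grow. The governing quantity is the *separation* $\gamma$, the least fraction of attributes on which two reference clusters conflict.

For fixed $\gamma$, prediction is possible in polynomial time with no loss of goodness. The price is a clustering with about $k^{1/(2\gamma)}$ clusters. Unless $NP=RP$, that exponent cannot be lowered by more than two for the class as a whole. Under the same assumption, the original monomial problem has no predictive algorithm that is polynomial uniformly in $\gamma$.

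Section 2 defines the problem. Section 3 gives an example and the geometric fact on which the algorithm rests. Section 4 presents the algorithm and the lower bounds.

## 2 Definitions

We follow the framework of Pitt and Reinke. For each $n$ there is a domain $X_n$ and a description language. A *cluster* is a statement of the language, which we identify with the set of points satisfying it. A *clustering* $C$ is a finite nonempty set of clusters. It has a tightness $T(C)$, a distance $D(C)$, and a goodness $G(C)$ determined by these two numbers.

We say that $C$ *specializes* $C'$ if each cluster of $C$ lies within a cluster of $C'$. The *maximally specific cover* (MSC) of a set of points is the least cluster containing it.

Our main example is their *monomial problem*. Here $X_n=\{0,1\}^n$, and clusters are satisfiable conjunctions of literals.

- $T(C)$ is the least number of literals in a cluster.
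- $D(C)$ is the least number of variables on which two clusters have opposite literals. It is $0$ if $C$ has one cluster.
- $G(C)=\min\{T(C),D(C)\}$.

In general, we assume that each point of $X_n$ has $n$ Boolean attributes. The language and the criterion need not refer to them.

**Definition 2.1** Two clusters *conflict* on an attribute if it is $0$ throughout one of them and $1$ throughout the other. A clustering is *$\gamma$-separated* if every two of its clusters conflict on at least $\gamma n$ attributes.

Throughout, $\gamma$ is a rational number with $0<\gamma\le 1/2$. In the monomial problem, every clustering of goodness at least $\gamma n$ is $\gamma$-separated.

Let $\mu$ be a distribution on $X_n$, and let $\mu(C)$ be the probability of the union of the clusters of $C$.

**Definition 2.2** A *$(k,\gamma,\epsilon)$-reference* for $\mu$ is a $\gamma$-separated clustering $C^*$ such that $|C^*|\le k$, $\mu(C^*)=1$, and each cluster has probability at most $1-\epsilon$.

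The last condition excludes references that look like a single cluster on a typical sample.

**Definition 2.3** An algorithm *solves the predictive problem at separation $\gamma$* if the following holds for every $\mu$ and every $(k,\gamma,\epsilon)$-reference $C^*$. Given $n,k,\epsilon,\delta$ and independent draws from $\mu$, with probability at least $1-\delta$ it outputs a clustering $C$ with

$$\mu(C)\ge 1-\epsilon \qquad\text{and}\qquad G(C)\ge G(C^*).$$

When descriptions are short, an exhaustive search can do this with $k$ clusters and a polynomial sample. We ask how many clusters an efficient algorithm needs.

**Definition 2.4** An algorithm has *exponent $a$* if it runs in time polynomial in $n,k,1/\epsilon,1/\delta$ and outputs at most $k^a\,\mathrm{poly}(n,1/\epsilon,1/\delta)$ clusters. For a given clustering problem, $E(\gamma)$ is the infimum of the exponents of algorithms that solve the predictive problem at separation $\gamma$.

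The polynomials may depend on $\gamma$. Since an algorithm must write its output, a lower bound on $E(\gamma)$ is also a lower bound on the exponent of $k$ in the running time.

## 3 Separated Clusterings

### 3.1 An Example

We use the Hadamard code, whose words are the tables of the linear functions over $GF(2)$. Two distinct words differ in exactly half of their positions. Three distinct words all agree in a quarter of the positions. In another quarter, the first two agree with each other and differ from the third.

Divide the attributes into $q$ equal blocks. Fill each block independently with one of $R$ Hadamard words, chosen uniformly.

Suppose first that we solve the monomial problem on a sample of at least three points but far fewer than $\sqrt{R/q}$. Very likely no word repeats within a block, so the sample points are at mutual distance $n/2$. A cluster containing two of them is at distance at most $n/4$ from a third. The agglomerative algorithm therefore returns the sample points themselves, and these cover almost none of the distribution.

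Good predictive clusterings do exist. Grouping the points by the word in any one block gives $k=R$ clusters with separation $\gamma=1/(2q)$. There are $q$ such clusterings, and a clustering that covers the distribution and specializes all of them needs

$$R^q=k^{1/(2\gamma)}$$

clusters. We will show that this example is essentially the worst case.

### 3.2 Properties

We restate the six properties of Pitt and Reinke and add a seventh.

**$P_1$:** Membership of a point in a cluster can be decided in polynomial time.

**$P_2$:** Each point has an MSC, computable in polynomial time.

**$P_3$:** When $|C|\ge2$, $D(C)$ is the minimum over pairs of clusters of a polynomial time function $d$. Enlarging a cluster cannot increase $d$. On one-cluster clusterings, $D$ is also polynomial time computable and nonincreasing under enlargement.

**$P_4$:** The union of two clusters has an MSC, computable in polynomial time. Repeated merging keeps descriptions polynomial in $n$ and the number of points.

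**$P_5$:** $T$ is computable in polynomial time, and $T(C)\ge T(C')$ whenever $C$ specializes $C'$.

**$P_6$:** $G$ is computable in polynomial time and is nondecreasing in $T$ and $D$.

**$P_7$:** The attributes of a point are computable in polynomial time. Every cluster produced by $P_2$ and $P_4$ is written with at most $p(n)$ bits, for a fixed polynomial $p$.

For a nonempty set $A$ of points, let $\mathrm{fix}(A)$ be the number of attributes that are constant on $A$. The *gain* of a nonempty subset $A'\subseteq A$ is $\mathrm{fix}(A')-\mathrm{fix}(A)$. Put

$$h=\Big\lfloor\frac1{2\gamma}\Big\rfloor,\qquad \kappa=\frac{2\gamma}{2\gamma-1/(h+1)} .$$

Call a subset *major* if its gain exceeds $n/(h+1)$. Call it *minor* if it is not major and its gain is at least $\gamma n$. Since $h+1\le1/\gamma$, major subsets also have gain at least $\gamma n$.

The following lemma is a form of the bound of Plotkin (1960).

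**Lemma 3.1** *Let $A$ be covered by a $\gamma$-separated clustering and meet at least two of its clusters. Then every nonempty intersection of $A$ with a cluster is major or minor, and at most $\kappa$ of these intersections are minor.*

**Proof:** Give each intersection $A_i$ a vector $v_i\in\{-1,0,1\}^n$. On attributes that are constant on $A_i$ but not on $A$, it records the constant value as a sign. Elsewhere it is zero. Thus $\|v_i\|^2$ is the gain of $A_i$.

Two of these vectors have opposite signs in at least $\gamma n$ positions. Hence every gain is at least $\gamma n$.

Let $w=n/(h+1)$, so that $w<2\gamma n$. For distinct minor intersections, $\langle v_i,v_j\rangle\le w-2\gamma n$. If there are $t\ge1$ minor intersections, summing their vectors gives

$$0\le\Big\|\sum v_i\Big\|^2\le tw+t(t-1)(w-2\gamma n).$$

Therefore $t\le 2\gamma n/(2\gamma n-w)=\kappa$. □

### 3.3 Example Clustering Problems

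**Monomials.** The monomial problem satisfies $P_1$–$P_7$. So does every problem obtained from it by substituting other functions that satisfy $P_3$, $P_5$, and $P_6$.

**Internal disjunction.** Suppose each variable has $\sigma$ values, with $\sigma$ constant, and a description restricts each variable to a set of values. Use one Boolean attribute for each variable and each set of values. If every two reference clusters have disjoint value sets on a fraction $\theta$ of the variables, then $\gamma\ge\theta\,2^{1-\sigma}$.

**Rectangles.** Consider axis-aligned rectangles in $[0,1]^r$ with coordinates of polynomial length. Use the attributes $[x_i\ge j/B]$ for $1\le j\le B$. If the reference rectangles are at mutual $\ell_1$ distance at least $\theta r$, then $\gamma\ge\theta-1/B$. The exponent we obtain is thus independent of the dimension $r$.

## 4 The Seeded Agglomerative Algorithm

### 4.1 Algorithm B

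The algorithm first divides the sample into cells, without consulting the criterion. It then runs the agglomerative algorithm with these cells in place of individual points.

A cell is divided whenever it has a cheap cover by subsets of large gain. The subsets need not be separated from each other, and they need not resemble the reference. What we use is that a cell with no cheap cover must lie inside one reference cluster. Candidate subsets come from a random pool of attributes, as in the bit sampling of Indyk and Motwani (1998).

For a sample size $m$, put

$$H=1+\ln m,\qquad K=2k^h(4\kappa H)^{1/\gamma}.$$

Take $m$ to be the least positive integer for which

$$m\ \ge\ 1+\frac{K\,(p(n)+2)+\ln(3/\delta)}{\epsilon}. \tag{1}$$

Since $K$ grows only polylogarithmically in $m$, we have $m=O\big((k^hp(n)\ln(3/\delta)/\epsilon)^2\big)$.

**Algorithm B**

Draw a sample $S$ of $m$ points. Perform $\lceil\log_2(3/\delta)\rceil$ independent rounds of the following steps.

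1. Draw a pool of $\lceil(2/\gamma)\ln k\rceil$ attributes, uniformly with replacement.
2. Starting with $S$, process each cell $A$ as follows.
   - The *candidates* are the major and minor subsets of $A$ that are cut out by monomials over the pool. Give major candidates weight $1/k$ and minor candidates weight $1/\kappa$.
   - Run the greedy algorithm for weighted set cover on $A$.
   - If it finds a cover of weight at most $2H$, assign each point to one chosen candidate containing it. Process the resulting nonempty cells recursively.
   - Otherwise, declare $A$ a *leaf*.
3. Form the clustering that consists of the MSCs of the leaves.
4. Repeatedly discard, one at a time, clusters not needed to cover $S$, record the clustering, and merge two closest clusters. Stop when one cluster remains.

Output a recorded clustering of greatest goodness.

**Theorem 4.1** *For every clustering problem satisfying $P_1$–$P_7$, Algorithm B solves the predictive problem at separation $\gamma$. It outputs*

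$$O\Big(k^{\lfloor1/(2\gamma)\rfloor}\log^{1/\gamma}\frac{kn}{\epsilon\delta}\Big)$$

*clusters, and runs in time $O\big((k^{1/\gamma}n\,\epsilon^{-1}\log(3/\delta))^c\big)$. The constant $c$ depends only on the problem, while the implied constants may also depend on $\gamma$. In particular, $E(\gamma)\le\lfloor1/(2\gamma)\rfloor$.*

**Proof:** Fix a reference $C^*$. With probability one it covers $S$. Call a pool *adequate* if every two clusters of $C^*$ conflict on some attribute in the pool. We use two lemmas.

**Lemma 4.2** *Step 2 creates at most $K$ cells. If the pool is adequate, each leaf lies within one cluster of $C^*$.*

**Lemma 4.3** *Suppose each leaf lies within a cluster of $C^*$, and $S$ meets at least two clusters of $C^*$. Then step 4 records a clustering of goodness at least $G(C^*)$.*

We first derive the theorem from these lemmas.

A pool is inadequate with probability at most $\binom k2k^{-2}<1/2$. So some round has an adequate pool, except with probability $\delta/3$. The sample lies within one reference cluster with probability at most $(1-\epsilon)^{m-1}\le\delta/3$. Outside these two events, the lemmas show that the output has goodness at least $G(C^*)$.

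The output covers $S$ and has at most $K$ clusters. By $P_7$, it belongs to a fixed family of at most $2^{K(p(n)+2)}$ clusterings. A member of this family with probability below $1-\epsilon$ covers $S$ with probability at most $e^{-\epsilon m}$. By (1), the probability that any such member covers $S$ is at most $\delta/3$. This is the argument of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987).

There are at most $3k^{3/\gamma}$ monomials over a pool. A round takes time polynomial in this number, $K$, $m$, and $n$. The stated bounds follow. □

We now prove Lemma 4.2. Call a child cell major or minor according to the candidate from which it was formed. Its gain is at least the gain of that candidate. A cell has at most $2Hk$ major children and at most $2H\kappa$ minor children.

The value of fix never exceeds $n$. So a path in the recursion has at most $1/\gamma$ steps, of which at most $h$ are major. At depth $j$ there are at most $2^j$ patterns of major and minor steps, and each pattern accounts for at most $(2H\kappa)^jk^h$ cells. Summing over $j\le1/\gamma$ gives at most $K$ cells.

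Now suppose that the pool is adequate. For $b\in C^*$, take the conjunction of the pool literals that hold throughout $b$. It excludes every other reference cluster, so it cuts out exactly $A\cap b$ from any cell $A$.

If $A$ meets two reference clusters, Lemma 3.1 shows that these intersections are candidates. They cover $A$ with total weight at most $k/k+\kappa/\kappa=2$. The greedy algorithm then finds a cover of weight at most $2H$ (Chvátal, 1979). Thus $A$ is not a leaf. □

Lemma 4.3 follows by the argument of Pitt and Reinke's Lemma 4.2. The initial clustering specializes $C^*$, and discarding clusters preserves this. Any specialization of $C^*$ that covers $S$ has at least two clusters.

Let $c,c'$ be the closest pair chosen in such a clustering $C$, and let $b,b'\in C^*$ contain them. If $b=b'$, then the MSC of $c\cup c'$ lies in $b$, so the next clustering also specializes $C^*$. This cannot continue until one cluster remains. Hence $b\ne b'$ at some step, and at that step

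$$D(C)=d(c,c')\ge d(b,b')\ge D(C^*),\qquad T(C)\ge T(C^*).$$

By $P_6$, $G(C)\ge G(C^*)$. □

When $\gamma>1/4$, the number of clusters is linear in $k$ up to logarithmic factors.

### 4.2 The Exponent of Algorithm B

One might hope that a longer polynomial computation could reduce the number of clusters substantially. We show that for some criteria it cannot.

For an integer $r$, the *$r$-field problem* differs from the monomial problem only in its tightness function. Let $\ell=\lfloor n^{1/3}\rfloor$. Divide the first $r\ell^2$ attributes into $\ell$ *groups*, each consisting of $r$ *fields* of $\ell$ attributes. Define

$$T(C)=\min_{\text{groups}}\ \ \max_{\text{fields }F\text{ of the group}}\ \ \min_{c\in C}\ \big(\text{number of literals of }c\text{ in }F\big).$$

Put $T=0$ if $r\ell^2>n$. A tight clustering thus has, in every group, a field that all of its clusters describe in detail. Properties $P_1$–$P_7$ hold.

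**Theorem 4.4** *Assume $NP\ne RP$. For every $\gamma<1/6$ there is an $r$ such that the $r$-field problem has*

$$E(\gamma)\ \ge\ \Big\lceil\frac1{2\gamma}\Big\rceil-2 .$$

*The bound holds even for algorithms that need only attain a fixed positive fraction $\rho$ of the goodness of the reference.*

Unless $1/(2\gamma)$ is an integer, this differs from the exponent of Algorithm B by one.

For the rest of the paper, put $q=\lceil1/(2\gamma)\rceil-2$. Then

$$2(q+1)<1/\gamma. \tag{2}$$

Both of our lower bounds use the following tools.

*Label Cover.* An instance is a bipartite graph with a relation on $[N]$ for each edge. A labeling of the vertices satisfies an edge if the labels of its ends are related. There is a constant $c_0$ such that, for each $0<\sigma<1/2$ and some $N\le\sigma^{-c_0}$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\sigma$ of the edges (Arora et al., 1998; Raz, 1998). By a *random vertex* we mean a random end of a random edge.

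*Codes.* Fix $0<\beta\le1/24$. The greedy construction of Gilbert (1952) gives words $w_1,\dots,w_{2R}$ of length $O(\log R)$ and relative distance at least $1/2-\beta$, in time polynomial in $R$. We lengthen the words by repetition when needed.

**Lemma 4.5** *Any set of more than $1/\beta$ of these words agrees on less than a fraction $3\beta$ of the positions.*

**Proof:** Suppose $j>1/\beta$ words agree on a fraction $\phi$ of the positions. Their average relative distance is at most $(1-\phi)j/(2j-2)$. Hence $1-\phi\ge(1-2\beta)(1-1/j)$, which gives $\phi<3\beta$. □

**Lemma 4.6** *Fix a clustering problem satisfying $P_1$–$P_7$ and positive constants $\gamma,a,\epsilon,\beta,\rho$. Suppose that an instance of size $z$ of an NP-hard promise problem, together with any integer $R$ above some fixed polynomial in $z$, yields an explicitly listed distribution $\mu$ and numbers $k,\theta$. Suppose this takes time polynomial in $z$ and $R$, and that:*

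1. *$n\le\mathrm{poly}(z,\log R)$ and $k\le R\cdot\mathrm{poly}(z)$.*
2. *For a yes-instance, $\mu$ has a $(k,\gamma,\epsilon)$-reference of goodness at least $\theta$.*
3. *For a no-instance, every $C$ with $G(C)\ge\rho\theta$ and $\mu(C)\ge1-\epsilon$ has more than $\epsilon(\beta R)^a$ clusters.*

*Then, unless $NP=RP$, no predictive algorithm attaining a fraction $\rho$ of the reference goodness has exponent less than $a$.*

**Proof:** Suppose an algorithm has exponent $a'<a$. Take $R=z^j$ for a large constant $j$, and run the algorithm on $\mu$ with $\delta=1/3$.

Its output has at most $R^{a'}\mathrm{poly}(z,\log R)$ clusters, where the polynomial does not depend on $j$. For large $j$ and $z$, this is at most $\epsilon(\beta R)^a$.

Accept if the output meets this size bound, has goodness at least $\rho\theta$, and has probability at least $1-\epsilon$. All three conditions can be checked exactly in polynomial time. No-instances are never accepted, and yes-instances are accepted with probability greater than $1/2$. □

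**Proof of Theorem 4.4:** Take Label Cover with $\sigma<1/(2q^2)$. Set $r=2q^N$ and $\epsilon=1/(4r)$. Choose $\beta\le\rho/3$, sufficiently small in terms of $\gamma$.

A *site* is a pair $(v,x)$, where $v$ is a vertex and $x:[N]\to[q]$ is a function. This is the long code of Bellare, Goldreich, and Sudan (1998). A labeling that gives $v$ the label $i$ gives the site $s=(v,x)$ the *value* $a(s)=x(i)$. The two ends of an edge have $r$ sites in all.

Let $f$ assign an element of $[q]$ to each site of $v$. The *survivors* at $v$ are

$$\Sigma_v(f)=\{i\in[N]: x(i)\ne f(v,x)\text{ for every }x\}.$$

There are fewer than $q$ survivors, since any $q$ labels are mapped onto $[q]$ by some $x$.

A *clause* is an edge $vv'$ together with an assignment $f$ to its $r$ sites such that no pair in $\Sigma_v(f)\times\Sigma_{v'}(f)$ satisfies the edge. If a labeling satisfies the edge, one of its two labels is not a survivor. So $a(s)=f(s)$ for some site $s$ of the clause.

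*The distribution.* Let $\ell$ be a multiple of the code length that is at least the number of clauses and is large in terms of $r$ and $\gamma$. Repeat the words to length $\ell$, and put $n=\ell^3$. Assign a group to each clause, and a field of that group to each site of the clause.

From the remaining attributes form an *index block* and $q$ *main blocks*. Each holds $\lfloor(\ell^2-r\ell)/(q+1)\rfloor$ copies of a word. By (2), for small $\beta$ and large $\ell$, two different words written in one block differ on at least $\gamma n$ attributes.

Number the sites $1,\dots,t$, and let $R\ge t$. For each site $s$ and each $u\in[R]^q$, define a point as follows.

- The index block holds $w_s$.
- Main block $a$ holds $w_{u_a}$.
- For each clause $(vv',f)$ containing $s$, the field of $s$ holds $w_{u_{f(s)}}$.
- All other attributes are $0$.

The distribution $\mu$ picks a random vertex, a uniform site of that vertex, and a uniform $u$. Put $k=tR$ and $\theta=\ell$.

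*Yes-instances.* Take a satisfying labeling. For each $s$ and each $j\in[R]$, form the MSC of the points of site $s$ with $u_{a(s)}=j$.

Clusters of different sites conflict sufficiently in the index block. Clusters of the same site $s$ conflict sufficiently in main block $a(s)$. Each cluster has probability at most $1/R$, so this is a $(k,\gamma,\epsilon)$-reference.

Each clause has a site with $a(s)=f(s)$, and the field of that site is constant on every cluster. Unused groups are constant as well. Hence $T=\ell$. Since $D\ge\gamma\ell^3\ge\ell$, the goodness is $\ell$.

*No-instances.* Suppose $T(C)\ge\rho\ell$, $\mu(C)\ge1-\epsilon$, and $|C|\le\epsilon(\beta R)^q$.

Call a cluster *wide* for $(s,a)$ if its points from site $s$ show more than $1/\beta$ values of $u_a$. A cluster that is wide for no pair $(s,a)$ with this $s$ contains at most a fraction $(\beta R)^{-q}$ of the points of $s$.

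Call a point of site $s$ *good* if it lies in a cluster that is wide for $(s,a)$ for some $a$. The points that are not good have probability at most $2\epsilon$. For a random edge and a random $u$, the expected number of such points among the $r$ sites of the edge is therefore at most $2\epsilon r=1/2$.

Fix $u$ for which at least half of the edges have only good points. For each site $s$ whose point is good, choose $f(s)$ so that some cluster is wide for $(s,f(s))$. Define $f$ arbitrarily on the other sites.

Consider an edge with only good points. If it formed a clause with $f$, then by Lemma 4.5 each field of that clause would have fewer than $3\beta\ell\le\rho\ell$ literals in some cluster. This contradicts $T(C)\ge\rho\ell$. So some pair of survivors satisfies the edge.

Labeling each vertex by a random survivor, when it has one, now satisfies an expected fraction at least $1/(2q^2)>\sigma$ of the edges. This is impossible for a no-instance. Lemma 4.6 applies with $a=q$. □

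### 4.3 The Monomial Problem

The $r$-field criterion was designed for the reduction, and it couples many clusters at once. In the monomial problem, clusters interact only through their pairwise distances. The exponent is nevertheless unbounded.

For a sharper bound we use the *$d$-to-1 conjecture* of Khot (2002), with perfect completeness. For a fixed $d\ge2$, it asserts that Label Cover remains NP-hard for every $\sigma>0$, with some $N=N(\sigma)$, when each relation is a map $\pi:[dN]\to[N]$ with at most $d$ preimages per label.

**Theorem 4.7** *Assume $NP\ne RP$, and consider the monomial problem.*

*(a) There is a constant $c>0$ such that $E(\gamma)\ge\gamma^{-c}$ for all sufficiently small $\gamma$. In particular, no predictive algorithm runs in time polynomial in $n,k,1/\epsilon,1/\delta$ with a degree independent of $\gamma$.*

*(b) If the $d$-to-1 conjecture also holds for some $d$, then $E(\gamma)=\Theta(1/\gamma)$ as $\gamma\to0$.*

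The proof passes through list assignments, of the kind studied by Barto and Kozik (2022).

A *list instance* consists of a set of sites, a probability distribution on them, and a set $\Pi_{ss'}\subseteq[q]^2$ of allowed pairs for each two sites $s<s'$. Unless we say otherwise, all pairs are allowed. An assignment of lists to some of the sites is *consistent* if the lists of every two of those sites contain an allowed pair.

Call $L$ *hard for $q$* if, for some constant $0<\epsilon_0\le1/4$, it is NP-hard to distinguish these cases:

- All sites can be given consistent lists of size one.
- No set of sites of probability at least $1-\epsilon_0$ can be given consistent lists of size at most $L$.

**Lemma 4.8** *If $L$ is hard for $q$ and $NP\ne RP$, then the monomial problem has $E(\gamma)\ge L+1$.*

**Lemma 4.9** *For large $q$, the number $\lfloor q^{1/(2c_0)}/2\rfloor$ is hard for $q$. Under the $d$-to-1 conjecture, so is $\lfloor q/(2d+2)\rfloor$.*

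Since $q\ge1/(2\gamma)-2$, these lemmas and Theorem 4.1 give Theorem 4.7. It remains to prove them.

**Proof of Lemma 4.8:** We place different sites just short of the required distance. To make up the shortfall, their clusters must specify the words corresponding to an allowed pair.

Let the instance have $t\ge2$ sites. Choose $\beta\le1/(9q^2)$, sufficiently small in terms of $\gamma$. Let the words $w_j$ have length $\ell=3\lambda=O(\log R)$, with $\lambda$ an integer.

Take $t+1$ distinct Hadamard words of length $O(t)$, one for each site and one for an extra *anchor*. Let $g$ be the least integer such that $g\ge t^2q^2\ell/\beta$ and $g-\lambda$ is a multiple of the Hadamard length.

*The attributes.* There are four kinds.

- An *index block* of length $2(g-\lambda)$, which holds a repeated Hadamard word.
- A *flag* of length $\lambda$.
- $q$ *main blocks*, each holding $\lceil g/((1/2-\beta)\ell)\rceil$ copies of a word $w_j$.
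- A *field* of length $\ell$ for each $s<s'$ and each $(a,b)\in\Pi_{ss'}$.

Different words written in a main block differ on at least $g$ attributes, and a main block has length at most $4g$. The fields and the flag together have length at most $\beta g$. By (2), for small $\beta$,

$$n\le\Big(2+2\beta+\frac{2q}{1-2\beta}\Big)g\le\frac g\gamma .$$

*The distribution.* For a site $s$ and $u\in[R]^q$, define a monomial $Q(s,u)$.

- Its index block holds the Hadamard word of $s$, and its flag is all $0$.
- Main block $a$ holds $w_{u_a}$.
- A field $(s,s',a,b)$ holds $w_{u_a}$.
- A field $(s',s,a,b)$ holds $w_{R+u_b}$.
- All other fields are free.

The anchor monomial $Q_0$ has its own Hadamard word in the index block and an all-$1$ flag. It is free everywhere else.

Let $M=\lceil2/\gamma\rceil$. Give each of these monomials a *trail* of $M+1$ points inside it. The first point has all free attributes $0$, the last has all free attributes $1$, and consecutive points differ on at most $\lceil n/M\rceil<g$ attributes.

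With probability $1/2$, the distribution $\mu$ picks a uniform point of the anchor's trail. Otherwise it picks a site $s$ from the given distribution, a uniform $u$, and a uniform point of the trail of $Q(s,u)$. Put

$$k=tR+1,\qquad\theta=g,\qquad\epsilon=\frac{\epsilon_0}{2M+4}.$$

*Yes-instances.* Let $a(s)$ be the element in the list of $s$. Use $Q_0$ as one cluster. For each $s$ and $j\in[R]$, use the MSC of all $Q(s,u)$ with $u_{a(s)}=j$.

Clusters of the same site $s$ have at least $g$ conflicts in main block $a(s)$. Clusters of sites $s<s'$ have $g-\lambda$ conflicts in the index block, and at least $\lambda$ more in the field $(s,s',a(s),a(s'))$. The anchor has $g-\lambda$ index conflicts and $\lambda$ flag conflicts with every other cluster.

Each cluster has probability at most $1/2$. This is therefore a $(k,\gamma,\epsilon)$-reference of goodness at least $g$.

*No-instances.* Suppose $G(C)\ge g$, $\mu(C)\ge1-\epsilon$, and $|C|\le\epsilon(\beta R)^{L+1}$. Every cluster has at least $g$ literals, and every two clusters have at least $g$ conflicts. Consequently:

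$(*)$ A covered point that violates fewer than $g$ literals of a cluster belongs to that cluster.

If every point of a trail is covered, $(*)$ puts the whole trail in one cluster. That cluster contains both ends of the trail, and hence the whole monomial. Since $\epsilon<1/(2M+2)$, the anchor's trail is covered. So $Q_0$ lies in a cluster $c^{\circ}$.

We claim that no cluster $c$ contains monomials of two different sites. By the facts on Hadamard words in Section 3.1, such a cluster would have at most $(g-\lambda)/2+\lambda<g$ conflicts with $c^{\circ}$. Hence $c=c^{\circ}$. Its literals would then lie in index positions on which three distinct Hadamard words agree. There are only $(g-\lambda)/2<g$ such positions, a contradiction.

Define the *list* of a cluster to be the set of $a\in[q]$ such that the cluster has at least $g/2$ literals in main block $a$. These literals occupy at least a fraction $1/8\ge3\beta$ of the block. By Lemma 4.5, at most $1/\beta$ words agree with them.

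Call $(s,u)$ *good* if all of the following hold.

1. The trail of $Q(s,u)$ is covered.
2. The cluster containing it has a list of size at most $L$.
3. For each $a$, more than $1/\beta$ of the $R$ vectors $u'$ that agree with $u$ outside coordinate $a$ have the trail of $Q(s,u')$ covered.

For a random $(s,u)$, condition 1 fails with probability at most $2(M+1)\epsilon$. Condition 1 holds and condition 2 fails with probability at most $|C|(\beta R)^{-(L+1)}\le\epsilon$. Condition 1 holds and condition 3 fails with probability at most $q/(\beta R)$, which is at most $\epsilon$ for large $R$.

These bounds sum to $\epsilon_0$. Fix $u$ for which the good sites have probability at least $1-\epsilon_0$. Give each good site $s$ the list of the cluster $c_s$ that contains $Q(s,u)$.

Suppose $a$ is not in this list, and let $u'$ be one of the vectors counted in condition 3. A point of $Q(s,u')$ violates fewer than $g/2$ literals of $c_s$ in main block $a$, at most $\beta g$ in the fields, and none elsewhere. By $(*)$, its trail lies in $c_s$. Lemma 4.5 now shows that $c_s$ has fewer than $3\beta\ell$ literals in every field in which site $s$ writes $w_{u_a}$ or $w_{R+u_a}$.

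Finally, take good sites $s<s'$. Their clusters are distinct. We count their conflicts.

- There are none in the flag or the main blocks, because $Q(s,u)$ and $Q(s',u)$ agree there.
- There are at most $g-\lambda$ in the index block.
- There are none in fields belonging to other pairs of sites, because one of the two monomials is free there.

If the two lists contained no allowed pair, each of the at most $q^2$ fields of $s,s'$ would contribute fewer than $3\beta\ell$ conflicts. The total would be less than

$$g-\lambda+3\beta q^2\ell\le g,$$

which is impossible. So the lists are consistent, and the instance is not a no-instance. Lemma 4.6 applies with $a=L+1$ and $\rho=1$. □

For Lemma 4.9 we need a fact about monotone families. Its proof follows the method of Dinur and Safra (2005).

Write $W\sim\nu_p$ for a random set that contains each element independently with probability $p$. The *total influence* of a family is the expected number of elements whose insertion or deletion changes whether $W$ belongs to the family. We use two published results.

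- For an upward closed family $\mathcal F$, the derivative of $\nu_p(\mathcal F)$ with respect to $p$ is its total influence (Russo, 1982).
- Let $p$ range over a closed subinterval of $(0,1)$. A family of total influence at most $I$ agrees, except with probability $\xi$, with a family determined by a bounded number of elements. The bound depends only on $I$, $\xi$, and the interval (Friedgut, 1998).

**Lemma 4.10** *For $p,\alpha\in(0,1)$ and $d\ge2$, there are constants $b,b'$ with the following property. Every upward closed family $\mathcal F$ with $\nu_{p/2}(\mathcal F)\ge\alpha$ has sets $J\subseteq J^+$, with $|J|\le b$ and $|J^+|\le b'$, such that*

$$\Pr_{W\sim\nu_p}\big[J\cup(W\setminus Z)\in\mathcal F\big]\ge\frac34$$

*for every set $Z$ of size at most $db$ that is disjoint from $J^+$.*

**Proof:** By Russo's formula, the total influence is at most $2/p$ at some $p'\in[p/2,p]$. Apply Friedgut's theorem at $p'$ with $\xi=\alpha/9$. Let $J$ be the determining set, and let $b$ be the bound on its size.

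The approximating family has probability at least $8\alpha/9$. So there is a setting of $J$ given which $\mathcal F$ has probability at least $7/8$. By monotonicity,

$$\Pr_{W\sim\nu_p}[J\cup W\in\mathcal F]\ge7/8 .$$

Take a maximal collection of pairwise disjoint sets $Z_1,\dots,Z_j$ that avoid $J$, have size at most $db$, and violate the inequality of the lemma. The events $W\cap Z_i=\emptyset$ are independent, and each has probability at least $\eta=(1-p)^{db}$.

The indicator of each such event has covariance at most $-\eta/8$ with the indicator of $J\cup W\in\mathcal F$. Bessel's inequality gives $j\le64/\eta^2$. Take $J^+=J\cup Z_1\cup\dots\cup Z_j$. □

**Proof of Lemma 4.9:** For the first assertion, use Label Cover with $\sigma=q^{-1/c_0}$, so that $N\le q$. The sites are the vertices, distributed as a random vertex. The allowed pairs on an edge are given by its relation. Take $\epsilon_0=1/4$.

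A set of sites of probability at least $3/4$ contains both ends of at least half the edges. If it has consistent lists of size at most $L$, then random labels from these lists satisfy an expected fraction at least $1/(2L^2)>\sigma$ of the edges. This proves the first assertion.

For the second, put $p=1/(d+1)$ and $\alpha=2^{-q}$. Take $b,b'$ from Lemma 4.10, and use a $d$-to-1 instance with $\sigma<1/(2b'^2)$.

The sites are the pairs $(v,x)$, where $x$ maps the label set of $v$ to $[q]$. A random site consists of a random vertex and a uniform $x$. For an edge $vv'$ with map $\pi$, the allowed pairs for $(v,x)$ and $(v',y)$ are

$$\{(x(i),\,y(\pi(i))): i\in[dN]\}.$$

A satisfying labeling gives consistent lists of size one.

Let $\epsilon_0=1/(4q^{dN})$. Suppose a set of sites of probability at least $1-\epsilon_0$ has consistent lists of size at most $L\le pq/2$. The vertices all of whose sites have lists then have probability at least $3/4$. They include both ends of at least half the edges.

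For such a vertex $v$, let $I(v,x)$ be the set of labels that $x$ maps into the list of $(v,x)$. Let $\mathcal F_v$ be the upward closure of these sets.

Some list $\Lambda$ is used for at least a fraction $2^{-q}$ of the functions $x$. For uniform $x$, the set $x^{-1}(\Lambda)$ has distribution $\nu_{|\Lambda|/q}$. Since $|\Lambda|/q\le p/2$, we get $\nu_{p/2}(\mathcal F_v)\ge\alpha$. Obtain $J_v\subseteq J_v^+$ from Lemma 4.10.

We claim that $\pi(J_v^+)$ meets $J_{v'}^+$ for every edge $vv'$ between such vertices. Suppose it does not. Then $Z=\pi^{-1}(J_{v'})$ avoids $J_v^+$, and $Z'=\pi(J_v)$ avoids $J_{v'}^+$. Both sets have size at most $db$.

A set $W\sim\nu_p$ meets each fiber of $\pi$ with probability at most $dp=1-p$, independently for different fibers. We can therefore couple it with $W'\sim\nu_p$ so that $\pi(W)\cap W'=\emptyset$. With probability at least $1/2$, both

$$J_v\cup(W\setminus Z)\in\mathcal F_v\qquad\text{and}\qquad J_{v'}\cup(W'\setminus Z')\in\mathcal F_{v'} .$$

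The image of the first set under $\pi$ is disjoint from the second set. So there are $x,y$ with $\pi(I(v,x))\cap I(v',y)=\emptyset$. The lists of these two sites contain no allowed pair, which contradicts consistency and proves the claim.

Random labels from the sets $J_v^+$ now satisfy an expected fraction at least $1/(2b'^2)>\sigma$ of the edges. This completes the proofs of Lemma 4.9 and Theorem 4.7. □

## 5 Conclusion

For distributions covered by a $\gamma$-separated reference of $k$ clusters, we have shown the following.

- Every Pitt–Reinke criterion over a language satisfying $P_7$ has a polynomial time predictive algorithm for each fixed $\gamma$. The algorithm matches the goodness of the reference with $k^{\lfloor1/(2\gamma)\rfloor}$ clusters, up to logarithmic factors.
- Unless $NP=RP$, this exponent is within two of optimal for the class when $\gamma<1/6$, even if a constant factor of goodness may be lost.
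- Unless $NP=RP$, the exponent for the monomial problem grows at least as a power of $1/\gamma$. Under the $d$-to-1 conjecture as well, it is $\Theta(1/\gamma)$.

Pitt and Reinke's expectation is thus borne out on their own example, assuming $NP\ne RP$. The difficulty is computational, since an exhaustive search needs only $k$ clusters and a polynomial sample. At the same time, their algorithm remains sufficient for prediction at fixed separation, provided that it starts from suitable cells.

Three questions remain. We have not proved the linear lower bound for the monomial problem from $NP\ne RP$ alone. Our lower bounds for that problem require the goodness of the reference to be matched exactly, and a small loss might permit a smaller exponent. Finally, Algorithm B relies on the reference covering the whole distribution. A single outlier can enlarge an MSC greatly, so tolerating noise appears to need another idea.
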